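# Trained Generators in Imbalanced Learning: How Much the Best Synthetic Size Can Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** A well-chosen number of synthetic minority samples can cancel the bias of the generator that produced them. Ma and Zhang (2026) show that, under an alignment condition, this gives a balanced excess risk of order $1/n_0$, where $n_0$ is the majority sample size. We determine what is achievable when the generator must be learned from the data, which contain only $n_1$ minority samples, while the size may still be chosen with full knowledge of the truth.

For linear classifiers in dimension $d\ge3$ and any convex loss, no trained generator beats the rate $n_1^{-1-1/(2d-2)}$. This exponent is exact: for the hinge loss without intercept, a generator supported on about $n_1^{1/4}$ points attains it at every imbalance ratio. The rate $1/n_0$ can therefore be improved polynomially under moderate imbalance, and it is out of reach under severe imbalance. For generators with mismatch at most $\delta$, the exact rate is $n_1^{-1}(n_1\delta^2)^{-1/(2d-2)}$. For smooth losses, and for the hinge loss with an intercept, it is $1/n_1$.

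## 1 Introduction

When one class is rare, it is common to train a classifier on the real data together with synthetic minority samples. The usual rule adds $n_0-n_1$ of them, so that the class counts agree. Ma and Zhang (2026) show that this rule can be far from optimal. An ideal generator gives balanced excess risk $\Theta_P(n_0^{-1})$ (their Theorem 3). A much less accurate generator gives the same rate, provided that its error points in the right direction and the synthetic size is adjusted to cancel it (their Theorem 4).

**The open issue: can a generator learn to be tunable?** The cancelling size depends on population quantities, so this is a guarantee for a size chosen by an oracle. Classical minimax bounds do not apply to it. They concern one estimator computed from the data, whereas a generator supplies a whole path of estimators, one for each size, and only the best is scored. A generator might exploit this by arranging for its path to pass very close to the optimum, wherever the optimum is.

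**Our approach: count the classifiers on the path.** The data locate the optimum within a ball of radius about $n_1^{-1/2}$. We bound the number of well-separated classifiers that any generator can place in this ball. We then construct a generator that meets the bound.

**Two questions and their answers.**

> *Q1. Can a trained generator, with the best size, always reach the rate $1/n_0$?*

No. For every convex loss, the best-size excess risk is at least of order $n_1^{-1-1/(2d-2)}$. For logistic or squared loss it is at least of order $1/n_1$, which random oversampling attains without tuning. These obstructions hold at almost every fixed distribution in a natural family.

> *Q2. Is $1/n_0$ the best that can be hoped for?*

Also no. For the hinge loss without intercept, our generator attains $n_1^{-1-1/(2d-2)}$. Its path crosses the ball about $n_1^{1/4}$ times. At a fixed imbalance ratio, this is polynomially faster than the rate that Ma and Zhang obtain for an ideal generator. The gain persists for consistent generators.

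The table summarizes the results for $d\ge3$. Its first three rows assume local asymmetry, in the sense of Ma and Zhang. The theorems for those rows also treat $d=2$.

| Setting | Best-size excess risk | Attained by |
|---|---|---|
| Convex loss, any generator | $\gtrsim n_1^{-1-1/(2d-2)}$ | Algorithm 1, hinge loss |
| Convex loss, mismatch $O_P(\delta)$ | $\gtrsim n_1^{-1}(n_1\delta^2)^{-1/(2d-2)}$ | Algorithm 1, hinge loss |
| Smooth loss, or hinge loss with intercept | $\gtrsim n_1^{-1}$ | Random oversampling |
| Convex loss, near local symmetry, $n_0\gg n_1\log n_0$ | $\gtrsim n_1^{-1}$ | Random oversampling |

**Related work.** The closest work is Ma and Zhang (2026), whose framework we use. Their lower bound is expressed through the bias of a given generator at a given size, and it leaves open how small training and tuning can make that bias. Xia and Klusowski (2026) give upper bounds for trained generators near the balancing size. Ma, Lyu and Zhang (2026) prove minimax lower bounds for AUROC and balanced accuracy, and Ma, Zhang and Zhang (2026) do so for a fairness gap. Those bounds concern a single score or rule learned from the data. Feng and Simon (2020) bound the cost of selecting a hyperparameter relative to the best one. Here we study how good the best one can be.

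Our proofs draw on work about solution paths. Hastie et al. (2004) describe how a support vector stays on the margin while its dual weight varies, which is the mechanism behind our construction. Regularization paths can have exponentially many bends (Gärtner, Jaggi and Maria, 2012; Mairal and Yu, 2012) or infinite length (Bolte and Pauwels, 2022, extending an example of Torralba). They nevertheless admit small approximating grids (Giesen et al., 2012; Ndiaye et al., 2019). Theorem 1 is a localized, stochastic relative of these grid bounds. Machine teaching and targeted poisoning also design training points (Liu and Zhu, 2016; Suya et al., 2021), but for one known target. Our generator must serve all plausible targets with one distribution. The passage from local bounds to almost every distribution follows the superefficiency argument of Le Cam (1953).

**Organization.** Section 2 gives the setup and Section 3 analyzes the solution path. Sections 4 and 5 treat local asymmetry and local symmetry. Section 6 replaces the oracle by a validation sample, and Section 7 discusses the scope of the results. Details of the example and all proofs are in the Supplementary Materials.

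## 2 Notation and Problem Formulation

**Notation.** The dimension $d\ge2$ is fixed. Limits are taken along a sequence with $n_1\to\infty$ and $n_0\ge2n_1$, and we write
$$r=n_1^{-1/2}.$$
Positive constants $c,C$ may change between lines and never depend on the sample sizes. The symbols $\lesssim$ and $\asymp$ hide such constants. The oscillation of a map $f$ on a set is the supremum of $\|f(\theta)-f(\theta')\|$ over that set.

**Problem formulation.** Real and synthetic covariates lie in a bounded set $\mathcal X\subset\mathbb R^d$, and the parameter lies in a compact convex set $\Theta\subset\mathbb R^d$. The loss is $\ell(\theta;x,y)=\ell_y(\theta^\top x)$, where $\ell_0,\ell_1:\mathbb R\to\mathbb R$ are convex. We write $\nabla\ell=\ell_y'(\theta^\top x)x$, using the right derivative. Gradients of averages denote averages of this subgradient. The hinge loss is $\ell_y(z)=(1-(2y-1)z)_+$.

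Let $\mathcal P_0$ and $\mathcal P_1$ be the majority and minority distributions, and put
$$L_y(\theta)=\mathbb E_{\mathcal P_y}\ell(\theta;x,y),\qquad \mathcal R=\tfrac12(L_0+L_1),\qquad \phi=L_0-L_1 .$$
Let $\theta^*$ minimize the balanced risk $\mathcal R$. Following Ma and Zhang, the problem is **locally asymmetric** if $\nabla\phi(\theta^*)\ne0$ and **locally symmetric** otherwise.

We observe $n_y$ independent draws from $\mathcal P_y$, with empirical risks $\hat L_y$. A **trained generator** is any measurable, possibly randomized, map from these data to a distribution $\mathcal P_{\rm syn}$ on $\mathcal X$. Given the data and $\mathcal P_{\rm syn}$, we draw $\tilde x_1,\tilde x_2,\dots$ independently from $\mathcal P_{\rm syn}$. The synthetic size $m$ uses the first $m$ draws. Define
$$\hat F=\hat L_0+\frac{n_1}{n_0}\hat L_1,\qquad \hat G_m(\theta)=\frac1{n_0}\sum_{i\le m}\ell(\theta;\tilde x_i,1),\qquad \Phi_m=\hat F+\hat G_m .$$
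The augmented estimator $\hat\theta_m$ is any measurable minimizer of $\Phi_m$ over $\Theta$. Sizes range over $0\le m\le\Gamma n_0$, for a fixed $\Gamma\ge6$.

Let $G(\theta)=\mathbb E_{\mathcal P_{\rm syn}}\ell(\theta;x,1)$ and $\psi=G-L_1$. For a sequence $\delta\in[r,1]$, a generator is **$\delta$-accurate** if $\sup_\Theta\|\nabla\psi\|=O_P(\delta)$. Every generator is $1$-accurate. Random oversampling, which uses the empirical minority distribution $\hat{\mathcal P}_1$, is $r$-accurate.

**Assumption 1 (Regularity of the real data).** There is a ball $U$, centered at $\theta^*$ and contained in the interior of $\Theta$, such that:

- **(A1)** $L_0$ is $\mu$-strongly convex on $U$, for some $\mu>0$.
- **(A2)** For all $\theta\in U$, $a>0$ and $y\in\{0,1\}$,
$$\mathbb E_{\mathcal P_y}\sup_{\theta'\in\Theta,\ \|\theta'-\theta\|\le a}\|\nabla\ell(\theta';x,y)-\nabla\ell(\theta;x,y)\|\le Ca .$$
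- **(A3)** $\Sigma_1=\mathrm{Cov}_{\mathcal P_1}\nabla\ell(\theta^*;x,1)$ is positive definite.

Condition (A2) holds when the $\ell_y'$ are locally Lipschitz. It also holds for the hinge loss when the covariates have bounded densities and $U$ is bounded away from the origin. Assumption 1 places no condition on the generator.

**The best-size excess risk.** A generator could be hard-wired for one distribution, so we evaluate it on a small family. For $h$ in a small ball $\mathcal H\subset\mathbb R^d$ around zero, let
$$d\mathcal P_{1,h}=\{1+h^\top s(x)\}\,d\mathcal P_1,\qquad s(x)=\nabla\ell(\theta^*;x,1)-\nabla L_1(\theta^*).$$
The majority distribution stays fixed. Write $\mathbb P_h$, $\mathcal R_h$ and $\theta_h$ for the corresponding probability, balanced risk and minimizer. Unsubscripted probabilities refer to $h=0$. Our object of study is
$$\mathcal E_h^{\rm best}=\min_{0\le m\le\Gamma n_0}\mathcal E_h(\hat\theta_m),\qquad \mathcal E_h(\theta)=\mathcal R_h(\theta)-\mathcal R_h(\theta_h).$$
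We call $a_n$ a **lower rate** for a generator if
$$\lim_{c\downarrow0}\ \limsup_{n_1\to\infty}\ \operatorname*{avg}_{\|h\|\le r}\ \mathbb P_h\big(\mathcal E_h^{\rm best}\le c\,a_n\big)=0,$$
where the average is uniform over the ball. In our lower bounds the generator may know $\mathcal P_0$ and $\mathcal P_1$, and only $h$ is hidden. The generator in our upper bound uses the data alone.

## 3 Solution Path Analysis

**A key inequality for the path.** First ignore sampling noise. Let $\vartheta_t$ minimize $F+tG$, where $F$ is $\mu$-strongly convex and $G$ is convex. For $t<t'$, eliminating $G$ between the two optimality inequalities gives
$$\frac\mu2\|\vartheta_{t'}-\vartheta_t\|^2\le\Big(1-\frac t{t'}\Big)\{F(\vartheta_{t'})-F(\vartheta_t)\}.\tag{1}$$
Every move along the path thus uses up some of the range of $\log t$ and some of the range of $F$. By Cauchy–Schwarz, the length of the path is at most a constant times the geometric mean of these two ranges.

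Inside a ball of radius $r$, the range of $F$ is $O(r)$. For a $\delta$-accurate generator, the range of $\log t$ turns out to be $O(\delta)$. This allows a length of $\sqrt{r\delta}$, which can far exceed the diameter of the ball. The next theorem gives the corresponding bound for the actual estimators.

**Theorem 1 (Packing bound for the solution path).** *Suppose Assumption 1 and local asymmetry hold, and the generator is $\delta$-accurate. For every $K\ge1$ and $\eta>0$ there is a constant $C$ such that, for large $n_1$, the following holds with probability at least $1-\eta$. For every $\epsilon\ge C\sqrt{r/n_0}$, each $\epsilon$-separated subset of $\{\hat\theta_m:\|\hat\theta_m-\theta^*\|\le Kr\}$ has at most*
$$1+C\,\frac{\sqrt{r\delta}}{\epsilon}+C\,\frac{\delta\log n_0}{n_0\epsilon^2}\tag{2}$$
*elements.*

The middle term is the length divided by $\epsilon$. The last term accounts for the randomness of the synthetic draws, which the oracle may also exploit.

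## 4 Local Asymmetry: The Exact Value of the Best Size

### 4.1 With General Convex Losses

Covering a ball of radius $r$ at resolution $\epsilon$ takes about $(r/\epsilon)^d$ points. Equating this with the middle term of (2) gives the resolution $\epsilon_\delta$ defined by
$$\epsilon_\delta^2=\frac1{n_1}\,(n_1\delta^2)^{-\frac1{2d-2}} .$$

**Theorem 2 (Lower bound for trained generators).** *Suppose Assumption 1 and local asymmetry hold. If $d=2$, suppose also that $\delta n_1\log n_0=o(n_0)$. Then $\epsilon_\delta^2$ is a lower rate for every $\delta$-accurate generator. In particular, taking $\delta=1$, the sequence $n_1^{-1-1/(2d-2)}$ is a lower rate for every trained generator.*

### 4.2 With the Hinge Loss

The hinge loss of a synthetic point $x$ has a kink along the hyperplane $\{\theta:\theta^\top x=1\}$. If $x$ is drawn often, the estimator stays on this hyperplane over a range of sizes and slides along it. We plant points whose hyperplanes are nearly parallel and are stacked across the ball. The slight tilt of each hyperplane sets the direction and length of one slide.

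> **Algorithm 1 (Sweeping generator).** The inputs are the real data, a level $\delta$ and a constant $M\ge1$.
>
> 1. Let $\check\theta$ minimize $\hat L_0+\hat L_1$. Put $e=\nabla\hat F(\check\theta)/\|\nabla\hat F(\check\theta)\|$ and $\rho=Mr$.
> 2. Let $q$ be the largest positive integer for which $T=2q^{d-2}+1$ and $S=qT$ satisfy $4\sqrt d\,S^2\rho\le\delta$.
> 3. Identify $e^\perp$ isometrically with $\mathbb R^{d-1}$. Cut $\mathcal Q=[-\rho,\rho]^{d-1}$ into $q^{d-2}$ columns by dividing each coordinate except the first into $q$ equal parts. Order the columns by their last coordinate. Let $W_1,\dots,W_{T-1}$ list the two endpoints of each column's central axis, column by column. Put $W_0=W_T=0$, and extend to $W_0,\dots,W_S$ with period $T$.
> 4. Put $z_k=\rho(2k/S-1)$ for $0\le k\le S$. For $1\le k\le S$, put
> $$v_k=e+\frac S\delta(W_{k-1}-W_k),\qquad b_k=v_k^\top\check\theta+z_k,\qquad x_k=v_k/b_k .$$
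> Also put $b_0=2|e^\top\check\theta|$, $x_0=e/b_0$ and $Z=2b_0+S^{-1}\sum_{k=1}^S|b_k|$.
> 5. Let $Q$ give mass $2b_0/Z$ to $x_0$ and mass $|b_k|/(SZ)$ to each $x_k$, $k\ge1$. Output $\mathcal P_{\rm syn}=(1-\delta)\hat{\mathcal P}_1+\delta Q$.
>
> If a step is undefined or a point falls outside $\mathcal X$, output $\hat{\mathcal P}_1$.

The number of planted points is $S+1\asymp(n_1\delta^2)^{1/4}$.

**Theorem 3 (The lower bound is attained).** *Consider the hinge loss. Suppose Assumption 1 holds, $\theta^{*\top}\nabla\phi(\theta^*)\ne0$, and $\mathcal X$ is a centered ball of radius greater than $\|\nabla\phi(\theta^*)\|/|\theta^{*\top}\nabla\phi(\theta^*)|$. Let $\delta\sqrt{n_1}\to\infty$. Then Algorithm 1 is $\delta$-accurate, and for every $\eta>0$ there are constants $M$ and $C$ such that*
$$\liminf_{n_1\to\infty}\ \inf_{\|h\|\le r}\ \mathbb P_h\big(\mathcal E_h^{\rm best}\le C\epsilon_\delta^2\big)\ge1-\eta .$$

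When $\delta\asymp r$, random oversampling attains $\epsilon_\delta^2\asymp1/n_1$ (Theorem 4 below).

Theorems 2 and 3 identify the exact rate, which does not involve $n_0$. In the setting of Theorem 3, the rate $1/n_0$ is attainable precisely when
$$n_0/n_1\lesssim(n_1\delta^2)^{1/(2d-2)} .$$
The optimal rate also improves as more mismatch is allowed, because mismatch lets the path stay near the optimum over a wider range of sizes.

**Example 1 (Uniform classes).** Let $x=(z,w)$, where $w$ is uniform on $[-1,1]^{d-1}$ and independent of $z$. Let $z$ be uniform on $[-4,2]$ for the majority class and on $[0,2]$ for the minority class. The conditions of Theorem 3 hold, and the planted points lie inside the minority support with probability tending to one.

For $d=3$ and $n_0=20n_1$, the optimal rate is $n_0^{-5/4}$. At the mismatch level $\delta=(\log n_1)^{-1/2}$ of Ma and Zhang's toy example, it is $n_0^{-5/4}(\log n_0)^{1/4}$.

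### 4.3 With Smooth Losses or an Intercept

**Theorem 4 (No gain in rate).** *Suppose Assumption 1 and local asymmetry hold, together with one of the following:*

*(a) $\ell_1'$ is locally Lipschitz, as for logistic, squared and exponential loss;*

*(b) the loss is the hinge loss, and every $x\in\mathcal X$ has first coordinate $1$.*

*Then, for every $d\ge2$, the sequence $1/n_1$ is a lower rate for every trained generator.*

*Conversely, under Assumption 1 alone, random oversampling with $m=n_0-n_1$ has excess risk $O_P(1/n_1)$, uniformly over $h\in\mathcal H$.*

Ma and Zhang keep the distribution fixed as the sample grows. Our bounds transfer to that setting.

**Corollary 1 (Almost every fixed distribution).** *Fix a trained generator. Let $a_n=o(n_1^{-1-1/(2d-2)})$ under the conditions of Theorem 2 with $\delta=1$, or let $a_n=o(1/n_1)$ under those of Theorem 4. If $\mathcal H$ is small enough, the set of $h\in\mathcal H$ for which $\mathcal E_h^{\rm best}=O_P(a_n)$ under $\mathbb P_h$ has Lebesgue measure zero.*

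For a smooth loss and $n_0/n_1\to\infty$, a trained generator can therefore deliver the rate $1/n_0$ only on a null set of distributions. This does not contradict Theorem 4 of Ma and Zhang. It shows that meeting its hypotheses requires information about the minority class from outside the sample.

## 5 Local Symmetry: No Convex Loss Gains in Rate

Under local symmetry, the real-data risk varies by only $O(r^2)$ across the ball. Inequality (1) then leaves no room for a sweep.

**Theorem 5 (Lower bound near local symmetry).** *Suppose Assumption 1 holds, $\nabla\phi(\theta^*)=0$, $d\ge3$ and $n_1\log n_0=o(n_0)$. Then $1/n_1$ is a lower rate for every trained generator.*

At exact symmetry, Ma and Zhang obtain $O_P(1/n_0)$ with little or no augmentation (their Theorem 6). By Theorem 5, no trained generator and no choice of size extends this rate to typical distributions at distance $n_1^{-1/2}$.

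## 6 Replacing the Oracle by Validation

Suppose an independent validation sample with $n_v$ points per class is available and is used only to choose the size. The hold-out form of Ma and Zhang's Validation-Tuned Synthetic Size (VTSS) minimizes the balanced validation loss over $0\le m\le\Gamma n_0$.

**Corollary 2 (Exact rate with a validation sample).** *Suppose the conditions of Theorems 2 and 3 hold and $n_v\ge n_1$. Fix $\eta>0$.*

*(a) There are constants $M,C$ such that, for large $n_1$ and every $\|h\|\le r$, Algorithm 1 followed by hold-out VTSS has excess risk at most $C(\epsilon_\delta^2+1/n_v)$ with $\mathbb P_h$-probability at least $1-\eta$.*

*(b) For any $\delta$-accurate generator and any data-driven size, there is $c>0$ with the following property. For each large $n_1$ and some $\|h\|\le r$, the excess risk exceeds $c(\epsilon_\delta^2+1/n_v)$ with $\mathbb P_h$-probability at least $1-\eta$.*

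So the rate of Theorem 3 is reached by an implementable procedure once $n_v\gtrsim\epsilon_\delta^{-2}$. Beyond that point, more validation data cannot improve the rate through the synthetic size.

## 7 Discussion

The choice of synthetic size can carry more information than a single smooth parameter, and convexity determines how much more. A generator can offer about $(n_1\delta^2)^{1/4}$ passes through the region left uncertain by the data, and the size selects one pass and a position on it.

Algorithm 1 is an extremal example and is not proposed for routine use. Its gain comes from the information used to select the size. It shows that a small risk at the best size need not indicate a faithful generator. Theorem 4 shows that logistic regression and the support vector machine with an intercept are protected from this effect at the level of rates.

We have assumed a fixed dimension, bounded covariates, sizes of order at most $n_0$, and one pool of synthetic draws. The lower bounds therefore cover every size in this range that is fixed before the synthetic points are drawn, including the sizes in Ma and Zhang's theorems. They do not cover selection among many independent pools. We do not know whether the extra condition for $d=2$ in Theorem 2 is needed. The exact rate for the losses $(1-z)_+^p$ with $1<p<2$ is also open.

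# Supplementary Materials

## S1 Details of Example 1

Let $\mathbf i=(1,0,\dots,0)^\top$. Take $\Theta$ and $\mathcal X$ to be large centered balls. Direct integration gives
$$\nabla L_0(\mathbf i)=\tfrac16\int_{-1}^2z\,dz\;\mathbf i=\tfrac14\mathbf i,\qquad \nabla L_1(\mathbf i)=-\tfrac12\int_0^1z\,dz\;\mathbf i=-\tfrac14\mathbf i .$$
Hence $\theta^*=\mathbf i$ and $\theta^{*\top}\nabla\phi(\theta^*)=1/2$.

The Hessian of $L_0$ is continuous near $\mathbf i$ and equals $\frac16\mathrm{diag}(1,\frac13,\dots,\frac13)$ at $\mathbf i$, which gives (A1). The densities are bounded, which gives (A2). The law of $x\mathbf 1\{z<1\}$ under $\mathcal P_1$ is not concentrated on an affine hyperplane, which gives (A3).

Step 1 of Section S2.4 shows that $x_0\to\mathbf i/2$ and that $x_k\to\mathbf i$ uniformly over $k\ge1$, in probability. Both limits are interior points of the minority support.

## S2 Proofs

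### S2.1 Preliminary Lemmas

Let $F=L_0+(n_1/n_0)L_1$. Since $\nabla L_0(\theta^*)=-\nabla L_1(\theta^*)$,
$$g:=\nabla F(\theta^*)=\Big(1-\frac{n_1}{n_0}\Big)\nabla L_0(\theta^*)=\frac12\Big(1-\frac{n_1}{n_0}\Big)\nabla\phi(\theta^*).$$
By (A2), $\nabla L_0$ and $\nabla L_1$ are Lipschitz on $U$.

The increment of a convex function along a segment is the integral of any selection of its subgradients. A bound on the difference of the selected gradients of two convex functions therefore bounds the Lipschitz constant of their difference. We use this fact without further comment.

**Lemma S1 (The local family).** *If $\mathcal H$ is small enough, then uniformly over $h,h'\in\mathcal H$ and $\theta\in\Theta$,*
$$\|\theta_h-\theta_{h'}\|\asymp\|h-h'\|,\qquad \mathcal E_h(\theta)\asymp\|\theta-\theta_h\|^2 .$$
*If $\|h-h'\|\le r$, then $\mathbb P_h(E)\le C\,\mathbb P_{h'}(E)^{1/2}$ for every event $E$.*

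*Proof.* We have $2\nabla\mathcal R_h(\theta)=2\nabla\mathcal R(\theta)+V(\theta)h$, where $V(\theta)=\mathbb E_{\mathcal P_1}[\nabla\ell(\theta;x,1)s(x)^\top]$. The map $V$ is Lipschitz on $U$, and $V(\theta^*)=\Sigma_1$.

On $U$, the risk $\mathcal R_h$ is $\mu/2$-strongly convex and has a Lipschitz gradient. Hence $\|\theta_h-\theta^*\|\le C\|h\|$, and the second relation holds on $U$. It extends to $\Theta$ by convexity and compactness.

Next, $V(\theta_h)(h'-h)=2\nabla\mathcal R_{h'}(\theta_h)$, and the right side has norm of order $\|\theta_h-\theta_{h'}\|$. Since $V(\theta_h)$ is close to the invertible matrix $\Sigma_1$, the first relation follows.

Finally, the generator and the synthetic draws depend on $h$ only through the real data. The second moment of $d\mathbb P_h/d\mathbb P_{h'}$ is thus at most $(1+C\|h-h'\|^2)^{n_1}\le e^C$. Cauchy–Schwarz gives the last claim. ∎

**A maximal inequality.** Consider a jointly measurable family of vector-valued functions $f$ with envelope $H$, whose coordinates form VC-subgraph classes of bounded index. For independent and identically distributed $\xi_i$, put $N_m=\sup_f\|\sum_{i\le m}\{f(\xi_i)-\mathbb Ef\}\|$. Then
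$$\mathbb EN_n\le C\sqrt{n\,\mathbb EH^2},\qquad \mathbb P\Big(\max_{m\le n}N_m>A\sqrt{n\,\mathbb EH^2}\Big)\le C/A,\tag{S1}$$
where $C$ does not depend on the distribution.

The first bound follows from Theorems 2.6.7 and 2.14.1 of van der Vaart and Wellner (1996). The second is Doob's inequality for the submartingale $N_m$. By their Lemmas 2.6.15 and 2.6.18, a fixed monotone function of affine functions gives a VC-subgraph class, and this remains true after multiplying by or adding a fixed function. This covers every class used below.

Fix $K\ge1$. Let $\mathbb B$ and $\mathbb B'$ be the closed balls around $\theta^*$ of radii $Kr$ and $2Kr$.

**Lemma S2 (Sampling errors).** *For every $\eta>0$ there is a constant $A$, independent of the generator, such that for large $n_1$ the following hold with probability at least $1-\eta$.*

- **(E1)** *On $\Theta$, $\|\nabla\hat L_y-\nabla L_y\|\le Ar$ for $y=0,1$, and $\|\nabla\hat G_m-(m/n_0)\nabla G\|\le Ar$ for all $m\le\Gamma n_0$.*
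- **(E2)** *On $\mathbb B$, the oscillation of $\nabla\hat F-\nabla F$ is at most $\zeta:=A\sqrt{r/n_0}$, and that of $\nabla\hat L_1-\nabla L_1$ is at most $Ar^{3/2}$.*
- **(E3)** *For all $0\le m<m'\le\Gamma n_0$, the function $\hat G_{m'}-\hat G_m-\frac{m'-m}{n_0}G$ has Lipschitz constant at most $A\sqrt{(m'-m)\log n_0}/n_0$ on $\Theta$.*

*Proof.* For (E1), apply (S1) with a constant envelope. For the synthetic draws, condition on the real data and $\mathcal P_{\rm syn}$.

For (E2), apply (S1) to $\nabla\ell(\theta;\cdot,y)-\nabla\ell(\theta^*;\cdot,y)$ with $\theta\in\mathbb B$. By boundedness and (A2), the envelope has second moment $O(r)$.

For (E3), the first part of (S1) and McDiarmid's bounded-differences inequality give failure probability at most $n_0^{-3}$ for each pair $(m,m')$, when $A$ is large. Take a union bound over the $O(n_0^2)$ pairs. ∎

By (A1) and (E2), for $\theta,\theta'\in\mathbb B$,
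$$\hat F(\theta')\ge\hat F(\theta)+\nabla\hat F(\theta)^\top(\theta'-\theta)+\frac\mu2\|\theta'-\theta\|^2-\zeta\|\theta'-\theta\|.\tag{S2}$$
The next lemma is the finite-sample form of (1). It does not require local asymmetry.

**Lemma S3 (Cost of one move).** *Suppose (E2) and (E3) hold. Let $m<m'$, and suppose that $\hat\theta_m,\hat\theta_{m'}\in\mathbb B$ are at distance $\Delta\ge8\zeta/\mu$. With $\lambda=1-m/m'$,*
$$\hat F(\hat\theta_{m'})-\hat F(\hat\theta_m)\ge\frac{\mu\Delta^2}{16\lambda}-C\,\frac{\log n_0}{n_0}.$$

*Proof.* Write $[f]=f(\hat\theta_{m'})-f(\hat\theta_m)$, and let $\bar\theta$ be the midpoint of the two estimators. Apply (S2) from $\bar\theta$ to each endpoint and use the convexity of $\hat G_m$. This gives
$$\Phi_m(\hat\theta_m)\le\Phi_m(\bar\theta)\le\tfrac12\{\Phi_m(\hat\theta_m)+\Phi_m(\hat\theta_{m'})\}-\tfrac\mu8\Delta^2+\tfrac12\zeta\Delta .$$
Hence $[\Phi_m]\ge\mu\Delta^2/4-\zeta\Delta\ge\mu\Delta^2/8$. Also $[\Phi_{m'}]\le0$. Subtracting $m/m'$ times the second inequality from the first yields
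$$\lambda[\hat F]+\Big[\hat G_m-\frac m{m'}\hat G_{m'}\Big]\ge\frac\mu8\Delta^2 .$$
The mean of the synthetic term cancels, because
$$\hat G_m-\frac m{m'}\hat G_{m'}=\lambda\Big(\hat G_m-\frac m{n_0}G\Big)-\frac m{m'}\Big(\hat G_{m'}-\hat G_m-\frac{m'-m}{n_0}G\Big).$$
Since $m'-m\le\lambda\Gamma n_0$ and $\lambda\le\sqrt\lambda$, (E3) shows that this function has Lipschitz constant at most $\nu=C\sqrt{\lambda\log n_0/n_0}$. Therefore
$$\lambda[\hat F]\ge\frac\mu8\Delta^2-\nu\Delta\ge\frac\mu{16}\Delta^2-\frac{4\nu^2}\mu .$$
Divide by $\lambda$. ∎

### S2.2 Proof of Theorem 1

Work on (E1)–(E3) and on the event $\sup_\Theta\|\nabla\psi\|\le A\delta$. If no $\hat\theta_m$ lies in $\mathbb B$, there is nothing to prove. Otherwise, let $m_-$ and $m_+$ be the smallest and largest sizes with $\hat\theta_m\in\mathbb B$.

**Step 1: the range of sizes.** We show that
$$\Lambda:=\log(m_+/m_-)\le C\delta.\tag{S3}$$
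By (E1), on $\mathbb B'$,
$$\nabla\Phi_m(\theta)=g+\frac m{n_0}\nabla G(\theta)+O(r).$$
Local asymmetry gives $\|g\|\ge c$. Put $e_*=g/\|g\|$. If $\hat\theta_m\in\mathbb B$, convexity and optimality give
$$e_*^\top\nabla\Phi_m(\hat\theta_m-re_*)\le0\le e_*^\top\nabla\Phi_m(\hat\theta_m+re_*).$$
Since $\nabla G$ is bounded, the left inequality implies $m\ge cn_0$. Thus $\Lambda\le C$, which proves (S3) when $\delta$ exceeds any given small constant.

The oscillation of $\nabla G=\nabla L_1+\nabla\psi$ on $\mathbb B'$ is $O(\delta)$. The two inequalities together therefore give
$$-\frac m{n_0}\,e_*^\top\nabla G(\theta^*)=\|g\|+O(\delta).$$
For small $\delta$, dividing this relation at $m_+$ by the same relation at $m_-$ proves (S3).

**Step 2: summing the moves.** Let $\epsilon\ge8\zeta/\mu$, and let $m_0<\dots<m_J$ index an $\epsilon$-separated set of estimators in $\mathbb B$. We may assume $J\ge1$. The numbers $\lambda_j=1-m_{j-1}/m_j$ sum to at most $\Lambda$, so $\sum_j1/\lambda_j\ge J^2/\Lambda$. Summing Lemma S3 gives
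$$Cr\ge\hat F(\hat\theta_{m_J})-\hat F(\hat\theta_{m_0})\ge\frac{\mu\epsilon^2J^2}{16\Lambda}-CJ\,\frac{\log n_0}{n_0}.$$
Hence $J\le C\sqrt{r\Lambda}/\epsilon+C\Lambda\log n_0/(n_0\epsilon^2)$. Combining this with (S3) proves (2). ∎

### S2.3 Proof of Theorem 2

By Lemma S1, we can fix $K$ so that $\|\theta_h-\theta^*\|\le(K-1)r$ whenever $\|h\|\le r$. We use this $K$ in all remaining proofs.

Fix $a\in(0,1)$ and put $\epsilon=a\epsilon_\delta=ar(r/\delta)^{1/(2d-2)}$. The quantity $\epsilon_\delta^2n_0/r$ is at least $r^{-1/2}$ if $d\ge3$, and it equals $n_0/(n_1\delta)$ if $d=2$. It diverges in both cases, so Theorem 1 applies at resolution $\epsilon$.

On the event of Theorem 1, take a maximal $\epsilon$-separated set of estimators in $\mathbb B$, and let $N$ be its size. By Lemma S1, there is a constant $c_0>0$ such that $\mathcal E_h^{\rm best}\le c_0\epsilon^2$ forces some $\hat\theta_m$ to lie within $\epsilon$ of $\theta_h$. That estimator lies in $\mathbb B$, so $\theta_h$ is within $2\epsilon$ of one of the $N$ points.

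Again by Lemma S1, each of these points accounts for a set of $h$ of diameter at most $C\epsilon$. The fraction of the ball $\|h\|\le r$ on which $\mathcal E_h^{\rm best}\le c_0\epsilon^2$ is therefore at most
$$CN(\epsilon/r)^d.\tag{S4}$$
By (2), this is at most
$$Ca^d+Ca^{d-1}+C\delta\Big(\frac r\delta\Big)^{\frac{d-2}{2d-2}}\frac{n_1\log n_0}{n_0}.$$
For $d\ge3$, the last term is at most $Cr^{1/4}\log n_1$, because $(\log x)/x$ is eventually decreasing. For $d=2$, it tends to zero by assumption.

Fubini's theorem now gives
$$\limsup_{n_1\to\infty}\ \operatorname*{avg}_{\|h\|\le r}\mathbb P_0\big(\mathcal E_h^{\rm best}\le c_0a^2\epsilon_\delta^2\big)\le\eta+C_\eta a^{d-1}.$$
By Lemma S1 and Jensen's inequality, replacing $\mathbb P_0$ by $\mathbb P_h$ changes the bound to $C(\eta+C_\eta a^{d-1})^{1/2}$, with $C$ independent of $\eta$ and $a$. Let $a\downarrow0$ and then $\eta\downarrow0$. ∎

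### S2.4 Proof of Theorem 3

Since subgradients are bounded,
$$\sup_\Theta\|\nabla\psi\|\le C\delta+\sup_\Theta\|\nabla\hat L_1-\nabla L_1\|=O_P(\delta).$$
So the generator is $\delta$-accurate.

Put $\epsilon=r/q$ and $\sigma=\max_k\|v_k-e\|$. For fixed $M$, the definition of $q$ gives $S\asymp\sqrt{\delta/r}$ and $q\asymp S^{1/(d-1)}\to\infty$. It also gives
$$\epsilon\asymp\epsilon_\delta,\qquad r\le\delta/q^2,\qquad r^{3/2}\le\epsilon,\qquad \sigma\le\frac{2\sqrt d\,S\rho}\delta\le\frac1{2S}.\tag{S5}$$

Fix a target $\theta^\dagger$ with $\|\theta^\dagger-\theta^*\|\le(K-1)r$. We show that, under $\mathbb P_0$, some $\hat\theta_m$ lies within $C\epsilon$ of $\theta^\dagger$, except with a probability that can be made arbitrarily small, uniformly in the target. Taking $\theta^\dagger=\theta_h$ and applying Lemma S1 then proves the theorem.

Constants are chosen in the following order. First, $A$ is taken large enough to make the exceptional probabilities small. Constants written $C_1$ depend on $A$ but not on $M$. Next, $M$ is taken larger than all of these. Other constants may depend on both $A$ and $M$.

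**Step 1: the real data.** Condition on real data that satisfy their parts of (E1) and (E2), and also
$$\mathbb E_{\hat{\mathcal P}_1}\sup_{\theta\in\mathbb B}\|\nabla\ell(\theta;x,1)-\nabla\ell(\theta^\dagger;x,1)\|^2\le Ar.\tag{S6}$$
Condition (S6) fails with probability $O(1/A)$, by (A2) and Markov's inequality.

By (E1), the function $\hat L_0+\hat L_1-2\mathcal R$ is $2Ar$-Lipschitz. The quadratic growth in Lemma S1 then gives $\|\check\theta-\theta^*\|\le C_1r$. In particular, $\|\theta^\dagger-\check\theta\|\le\rho$.

Let $\Pi$ be the orthogonal projection onto $e^\perp$, and put
$$f=\nabla\hat F(\theta^\dagger),\qquad u=-\nabla\hat L_1(\theta^\dagger),\qquad e_*=g/\|g\|,\qquad \beta=e_*^\top\theta^*\ne0 .$$
By (E1), the vectors $e$, $f$ and $u$ are within $C_1r$ of $e_*$, $g$ and $\nabla L_0(\theta^*)$, respectively. The latter three are parallel, so
$$\|\Pi f\|+\|\Pi u\|\le C_1r.\tag{S7}$$
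Moreover, $b_k\to\beta$ and $x_k\to e_*/\beta$ uniformly over $k\ge1$, while $x_0\to e_*/(2|\beta|)$ and $Z\to5|\beta|$. For large $n_1$, all planted points thus lie in $\mathcal X$, and every $b_k$ with $k\ge1$ has the sign of $\beta$. Put $\iota=\mathbf 1\{\beta<0\}$.

**Step 2: subgradients along the sweep.** For a position $\kappa\in[0,S]$, let $W(\kappa)$ interpolate $W_0,\dots,W_S$ linearly. Put $\alpha_j(\kappa)=\min\{1,(j-\kappa)_+\}$. Since $W_S=0$, telescoping gives
$$\frac\delta S\sum_{j=1}^S\alpha_j(\kappa)v_j=\delta\Big(1-\frac\kappa S\Big)e+W(\kappa),\qquad \frac\delta S\sum_{j=1}^Sv_j=\delta e.\tag{S8}$$

For $\kappa>0$, let $k=\lceil\kappa\rceil$ and define
$$\theta(\kappa)=\theta^\dagger+\{z_k-v_k^\top(\theta^\dagger-\check\theta)\}\,e .$$
Since $v_j^\top e=1$ for every $j\ge1$,
$$b_j\{\theta(\kappa)^\top x_j-1\}=z_k-z_j+(v_j-v_k)^\top(\theta^\dagger-\check\theta).$$
The last term has absolute value at most $2\sigma\rho\le\rho/S$, whereas $|z_k-z_j|\ge2\rho/S$ for $j\ne k$. The right side therefore has the sign of $k-j$.

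Thus, at $\theta(\kappa)$, the point $x_k$ is on the margin. Among the other $x_j$ with $j\ge1$, the loss is positive exactly for $j>k$ if $\beta>0$, and exactly for $j<k$ if $\beta<0$. The loss of $x_0$ is positive, because $|\theta(\kappa)^\top x_0|\to1/2$.

Record the mixture component of each synthetic draw, and define
$$\chi_i(\theta,\kappa)=\begin{cases}-\nabla\ell(\theta;\tilde x_i,1)&\text{if draw }i\text{ comes from }\hat{\mathcal P}_1,\\ x_0&\text{if it is the planted point }x_0,\\ \{\alpha_j(\kappa)-\iota\}\,v_j/|b_j|&\text{if it is the planted point }x_j,\ j\ge1.\end{cases}$$
The last expression equals $\alpha_jx_j$ if $\beta>0$, and $(1-\alpha_j)x_j$ if $\beta<0$. By the sign pattern just established,
$$-\frac1{n_0}\sum_{i\le m}\chi_i(\theta(\kappa),\kappa)\ \text{ is a subgradient of }\hat G_m\text{ at }\theta(\kappa).\tag{S9}$$
By (S8), the conditional mean of $\chi_i(\theta,\kappa)$ is
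$$\bar\chi(\theta,\kappa)=-(1-\delta)\nabla\hat L_1(\theta)+\frac1Z\Big\{\delta\Big(3-\iota-\frac\kappa S\Big)e+W(\kappa)\Big\}.$$

Put $\omega(\kappa)=e^\top\bar\chi(\theta^\dagger,\kappa)$ and $t(\kappa)=e^\top f/\omega(\kappa)$. The function $\omega$ is bounded, and $\omega\ge\min\{e^\top u,1/Z\}\ge c$. With $z=\theta^{*\top}x$,
$$-1\le\mathbb E_{\mathcal P_0}[z\mathbf 1\{z\ge-1\}]=\theta^{*\top}\nabla L_0(\theta^*)=\mathbb E_{\mathcal P_1}[z\mathbf 1\{z<1\}]\le1 .$$
This gives $|\beta|\,\|g\|\le1$, and so $Ze^\top f\le5+o(1)$. Also $e^\top f/e^\top u\le1+o(1)$. For large $n_1$ we conclude that
$$1/C_1\le t(\kappa)\le5.5,\qquad |t'(\kappa)|\le C\delta/S.\tag{S10}$$

The polygon is traversed $q$ times, and we select the lap level with the target. Choose $k_0\in\{0,T,\dots,S-T\}$ such that $z_{k_0}\le e^\top(\theta^\dagger-\check\theta)\le z_{k_0+T}$. For $\kappa\in(k_0,k_0+T]$,
$$\|\theta(\kappa)-\theta^\dagger\|\le2\rho/q+\sigma\rho\le3M\epsilon.\tag{S11}$$
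In particular, these points lie in $\mathbb B$ for large $n_1$.

**Step 3: the synthetic noise.** Define
$$\Xi_m(\theta,\kappa)=\frac1{n_0}\sum_{i\le m}\{\chi_i(\theta,\kappa)-\bar\chi(\theta,\kappa)\},\qquad Y_m=\Pi\,\Xi_m(\theta^\dagger,0).$$
We apply (S1) separately to the resampled and planted components. The functions $\chi_i$ are bounded by the radius of $\mathcal X$. For $\theta\in\mathbb B$, the differences $\Pi\{\chi_i(\theta,\kappa)-\chi_i(\theta^\dagger,0)\}$ have an envelope with second moment at most $Ar+C\delta\sigma^2\le Cr$, by (S5) and (S6).

Hence, outside an event of probability $O(1/A)$, the following hold for all $m\le\Gamma n_0$, $\theta\in\mathbb B$ and $\kappa\in[0,S]$:
$$\|\Xi_m(\theta,\kappa)\|\le Ar,\qquad \|\Pi\,\Xi_m(\theta,\kappa)-Y_m\|\le Cr^{3/2}.\tag{S12}$$

The noise $Y_m$ can be much larger than $\epsilon$. We therefore aim at a position that compensates for it, and we fix this position only shortly before the required size is reached.

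**Step 4: choosing the size.** For $w\in\mathcal Q$, project $w$ onto the axis of its column, breaking ties between columns by a fixed rule. Let $p(w)\in[1,T-1]$ be the position of this projection on the corresponding edge of the polygon. Then
$$\|W(p(w))-w\|\le\sqrt d\,\rho/q,\qquad \|w-w'\|\le\rho/q\ \Longrightarrow\ |p(w)-p(w')|\le2T/q.\tag{S13}$$
To see the implication for $d\ge3$, note that $w$ and $w'$ lie in equal or adjacent slabs of the last coordinate. Each slab contains $q^{d-3}$ consecutive columns, so the positions differ by at most $4q^{d-3}\le2T/q$. For $d=2$, the map $p$ is affine with slope of magnitude $1/(2\rho)$.

Let $w_m$ be the point of $\mathcal Q$ nearest to
$$Z\Big\{\frac{\Pi f-Y_m}{t(k_0)}-(1-\delta)\Pi u\Big\},\tag{S14}$$
and put $\kappa_m=k_0+p(w_m)$. On the event (S12), the vector (S14) has norm at most $C_1r\le\rho$, by (S7) and (S10). It then equals $w_m$.

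Whether or not (S12) holds, $\|w_m-w_{m-1}\|\le C/n_0\le\rho/q$. By (S10) and (S13),
$$|t(\kappa_m)-t(\kappa_{m-1})|\le C\delta/q^2 .$$
Let $D=C_2\delta/q^2$ for a large constant $C_2$, and define the stopping time
$$\tau=\min\{m:\ m/n_0\ge t(\kappa_m)-D\}.$$
Since $D\to0$, (S10) gives $1\le\tau\le\Gamma n_0$. Put $\kappa=\kappa_\tau$ and $\theta^\circ=\theta(\kappa)$. Using the definition at $\tau$ and at $\tau-1$, together with $1/n_0\le\delta/q^2$, we get
$$t(\kappa)-D\le\tau/n_0\le t(\kappa)-D/2 .$$

Now choose the size:
$$t^\circ=\frac{e^\top\{f-\Xi_\tau(\theta^\circ,\kappa)\}}{\omega(\kappa)},\qquad m=\lceil n_0t^\circ\rceil .$$
On (S12), $|t^\circ-t(\kappa)|\le Cr\le C\delta/q^2$. For large $C_2$, this gives
$$\tau\le m\le\min\{\tau+2Dn_0,\ \Gamma n_0\}.\tag{S15}$$

The quantities $m$, $\kappa$ and $\theta^\circ$, and the event (S15), are determined by the first $\tau$ draws. Later draws are independent of these. On (S15), the conditional second moment of $\Xi_m(\theta^\circ,\kappa)-\Xi_\tau(\theta^\circ,\kappa)$ is therefore at most $CD/n_0\le C\epsilon^2$. By Markov's inequality, outside a further event of probability at most $1/A$,
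$$\|\Xi_m(\theta^\circ,\kappa)-\Xi_\tau(\theta^\circ,\kappa)\|\le C\epsilon.\tag{S16}$$

**Step 5: the estimator is close to the target.** By (S9), the objective $\Phi_m$ has at $\theta^\circ$ the subgradient
$$\xi=\nabla\hat F(\theta^\circ)-\frac m{n_0}\bar\chi(\theta^\circ,\kappa)-\Xi_m(\theta^\circ,\kappa).$$
By (E2), (S5) and (S11), replacing $\theta^\circ$ by $\theta^\dagger$ changes $\nabla\hat F$ and $\nabla\hat L_1$ by $O(\epsilon)$. Together with (S16), this gives
$$\xi=f-t^\circ\bar\chi(\theta^\dagger,\kappa)-\Xi_\tau(\theta^\circ,\kappa)+O(\epsilon).$$
By the definition of $t^\circ$, we have $e^\top\xi=O(\epsilon)$. By (S12),
$$\Pi\xi=\Pi f-Y_\tau-t^\circ\{(1-\delta)\Pi u+W(\kappa)/Z\}+O(\epsilon).$$

If $t^\circ$ and $W(\kappa)$ are replaced by $t(k_0)$ and $w_\tau$, the main term vanishes by (S14). The first replacement costs $O(\epsilon)$, because the expression in braces is $O(r)$ and $|t^\circ-t(k_0)|\le C/q$. The second costs $O(\epsilon)$, by (S13) and periodicity. Hence $\|\xi\|\le C\epsilon$.

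Finally, $\zeta\le Ar^{3/2}\le A\epsilon$. So (S2) and (S9) give, for $\theta\in\mathbb B$,
$$\Phi_m(\theta)-\Phi_m(\theta^\circ)\ge\frac\mu2\|\theta-\theta^\circ\|^2-C\epsilon\|\theta-\theta^\circ\| .$$
The right side is positive on the sphere of radius $3C\epsilon/\mu$ around $\theta^\circ$. This sphere lies in $\mathbb B$ because $\epsilon=o(r)$. By convexity, every minimizer of $\Phi_m$ lies inside it. With (S11), we obtain $\|\hat\theta_m-\theta^\dagger\|\le C\epsilon$. ∎

### S2.5 Proof of Theorem 4

The proofs of Theorems 1 and 2 use the accuracy of the generator only through (S3). It therefore suffices to prove (S3) with $\delta=r$ for every generator. The extra condition for $d=2$ then holds automatically, since $rn_1\log n_0/n_0\le r\log n_1\to0$.

In case (a), $\nabla G$ is Lipschitz, with a constant that does not depend on the generator. Its oscillation on $\mathbb B'$ is $O(r)$, so Step 1 of Section S2.2 applies with $\delta=r$.

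In case (b), let $\mathbf i$ be the first coordinate vector. Then $\ell(\theta;x,1)=((\mathbf i-\theta)^\top x)_+$ is positively homogeneous in $\theta-\mathbf i$, and
$$(\theta-\mathbf i)^\top\nabla\ell(\theta;x,1)=\ell(\theta;x,1).\tag{S17}$$
Suppose $\hat\theta_m\in\mathbb B$. For small $a>0$, moving to $\hat\theta_m\pm a(\hat\theta_m-\mathbf i)$ multiplies $\hat G_m$ by $1\pm a$. By (E1), the same move changes $\hat F$ by $\pm a\,g^\top(\theta^*-\mathbf i)+O(ar)$. Optimality in both directions, followed by (S17), gives
$$\hat G_m(\hat\theta_m)=-g^\top(\theta^*-\mathbf i)+O(r)=\Big(1-\frac{n_1}{n_0}\Big)L_1(\theta^*)+O(r).$$
On the other hand, Lipschitz continuity, (E1) and (S17) give
$$\hat G_m(\hat\theta_m)=\frac m{n_0}G(\theta^*)+O(r).$$
We have $L_1(\theta^*)>0$, because $\nabla L_1(\theta^*)\ne0$. Equating the two displays at $m_-$ and at $m_+$ shows that $m_+/m_-=1+O(r)$, as required.

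For random oversampling with $m=n_0-n_1$, (E1) shows that $\Phi_m-2\mathcal R_h$ has Lipschitz constant $O_P(r)$ under $\mathbb P_h$. This is uniform in $h$, because the constant in (S1) is distribution-free. Thus $\mathcal E_h(\hat\theta_m)\le O_P(r)\|\hat\theta_m-\theta_h\|$, and Lemma S1 gives $\mathcal E_h(\hat\theta_m)=O_P(r^2)$. ∎

### S2.6 Proof of Theorem 5

Here $g=0$. By (E1), the oscillation of $\hat F$ on $\mathbb B$ is $O(r^2)$. Fix $a\in(0,1)$ and put $\epsilon=ar$, which exceeds $8\zeta/\mu$ for large $n_1$.

Consider an $\epsilon$-separated set of $J+1$ estimators in $\mathbb B$. Sum Lemma S3, using only $\lambda\le1$. Since $\log n_0/n_0=o(r^2)$,
$$Cr^2\ge J\Big(\frac{\mu a^2r^2}{16}-C\frac{\log n_0}{n_0}\Big)\ge\frac{J\mu a^2r^2}{32}$$
for large $n_1$. Hence $J\le Ca^{-2}$, and the fraction (S4) is at most $Ca^{d-2}$. This tends to zero with $a$, because $d\ge3$. The last paragraph of Section S2.3 completes the proof. ∎

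### S2.7 Proofs of the Corollaries

**Corollary 1.** Let $\bar a_n$ be the relevant lower rate, and put $p_n(h)=\mathbb P_h(\mathcal E_h^{\rm best}\le\sqrt{a_n\bar a_n})$.

If $\mathcal H$ is small, Assumption 1 and local asymmetry hold for every pair $(\mathcal P_0,\mathcal P_{1,h_0})$ with $h_0\in\mathcal H$. Lemma S1 is valid at every center. The lower-bound proofs therefore apply with any interior point $h_0$ in place of $0$. They show that the average of $p_n$ over the ball $\|h-h_0\|\le r$ tends to zero.

Integrate over $h_0$. Dominated convergence and Fubini's theorem give $\int_{\mathcal H}p_n\to0$, since the boundary layer has volume $O(r)$. At any $h$ where $\mathcal E_h^{\rm best}=O_P(a_n)$, we have $p_n(h)\to1$. By Fatou's lemma, such $h$ form a null set. ∎

**Corollary 2.** For (a), let $\hat m$ be the selected size. By (S1), the balanced validation loss minus $\mathcal R_h$ has Lipschitz constant $\nu=O_P(n_v^{-1/2})$, uniformly in $h$. Comparing $\hat m$ with the best size and using Lemma S1,
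$$\mathcal E_h(\hat\theta_{\hat m})\le\mathcal E_h^{\rm best}+C\nu\,\mathcal E_h(\hat\theta_{\hat m})^{1/2}.$$
Hence $\mathcal E_h(\hat\theta_{\hat m})\le2\mathcal E_h^{\rm best}+C\nu^2$, and Theorem 3 applies.

For (b), every selected size has excess risk at least $\mathcal E_h^{\rm best}$. Theorem 2 thus gives the bound $c\epsilon_\delta^2$.

The selected classifier is also a single estimator based on $n_1+n_v$ minority observations. Repeat the volume and change-of-measure argument of Section S2.3 with $N=1$ and with $(n_1+n_v)^{-1/2}$ in place of $r$. This gives the bound $c/(n_1+n_v)\ge c/(2n_v)$ on a smaller ball of $h$. For each sample size, use the larger of the two bounds. ∎
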